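# Optimality of a Split Conditional Sign Test for Small Effects in High Dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider testing whether many markers affect one conditional quantile of a response, given a fixed number of protected covariates, when the null hypothesis leaves the rest of the distribution free. We show that every consistent test can be replaced by one that learns a single score on part of the data and applies a finite-sample valid sign test to the remainder. Besides standard regularity conditions, this requires uniformly small effects and a component common to all the conditional laws of the response. It requires nothing of the number, dependence or sparsity of the markers. The sample size grows by a constant factor, which is arbitrarily close to one if the mass of the common component tends to one. Without a common component the loss can be polynomial. Two consequences follow for location alternatives with a given smooth error density. At a fixed quantile level, and for effects of size $O(n^{-1/4})$, the quantile null has the same detection boundary as a fully specified null, for any marker correlation. For independent bounded markers and polynomially small effects, we find the detection boundaries for sparse and dense signals, including at tail quantiles.

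*Key words and phrases:* Conditional moment restriction, Detection boundary, High dimensional, Sample splitting, Sign test, Tail quantile.

## 1. Introduction

In genome-wide association studies, the lower tail of a clinical index can matter more than its mean. One then asks whether a set of markers $X\in\mathbb R^d$ affects the $\tau$-th quantile of a response $Y$, given protected covariates $Z$. Under this null hypothesis the markers may still affect every other quantile. Protection against such effects is costly in fixed dimension. With normal errors, the sign test needs 1.57, 2.92 and 13.9 times as many observations as the likelihood test at $\tau=0.5$, $0.1$ and $0.01$.

Tang, Wang, Wang and Pan (2022) proposed the maximum of the conditional marginal rank scores. They showed that it detects a fixed number of effects of order $\sqrt{\log(d)/n}$, and left weak, dense signals for further work. Chen, Cheng and Liu (2024) studied a sum-type statistic, and arXiv:2512.21541 combined the two types. These statistics are built from residual signs at level $\tau$. Procedures that pool quantile levels (Jacobson, Ham and Sherwood, 2026; arXiv:2612.09067) use more of the response, but they test a hypothesis about several levels. In Gaussian models, detection boundaries were found by Ingster (1997), Donoho and Jin (2004), Ingster, Tsybakov and Verzelen (2010), and Arias-Castro, Candès and Plan (2011). These results do not say what the best test of a single quantile can detect, or what form it takes.

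A simple candidate is to learn a direction on one subsample and test it on another. This idea goes back to Moran (1973) and Cox (1975). It underlies polygenic score tests (Dudbridge, 2013), and Heller, Rosenbaum and Small (2009) used it to select outcomes. Split tests are known to attain minimax rates against particular classes of alternatives (Gerber, Han and Polyanskiy, 2023; Kim and Ramdas, 2024; Lundborg et al., 2024). For a simple null, turning a test into a predictor is also classical (Yao, 1982).

In this paper, we prove a general converse for the composite quantile null. Under small-effect and overlap conditions, whatever any test detects consistently, a split sign test detects too. When the overlap is asymptotically complete, no constant is lost in the sample size. The main step is a nonasymptotic theorem for any bounded conditional moment restriction.

This result also changes the role of the Pitman efficiency $e_n$ of the sign test. One would expect the boundary for $k$ effects among $d$ independent markers to be the Gaussian boundary with $e_nn$ observations. In the location models of Section 3, it is the Gaussian boundary with all $n$ observations, for $e_nk$ effects among $e_nd$ markers.

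Section 2 presents the test and its optimality, Section 3 gives the detection boundaries, and Section 4 discusses limitations. The proofs are in the Supplementary Materials, which follow Section 4.

## 2. Split conditional sign test

### 2.1 Model settings

We observe independent copies of $(W,Y)$, where $W=(Z,X)$ and $Z\in\mathbb R^q$. All distributions, and the level $\tau\in(0,1/2]$, may depend on $n$. Put $\psi(y)=\tau-1\{y\le0\}$ and $\sigma^2=\tau(1-\tau)$. The null class $\mathcal H_0$ consists of all laws with
$$P(Y\le Z^\top\alpha\mid W)=\tau\quad\text{for some }\alpha\in\mathbb R^q. \tag{2.1}$$
A sequence of tests is *consistent* against a family of alternatives if its size over $\mathcal H_0$ and its largest Type II error both tend to zero. For functions of $w$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the law of $W$.

### 2.2 Proposed test statistic

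Divide the data into parts of sizes $m$, $N$ and $m$.

*Step 1.* On the first part, compute a $\tau$-th quantile regression estimator $\hat\alpha$ of $Y$ on $Z$.

*Step 2.* On the second part, apply a learning rule to the pairs $(W_i,Y_i-Z_i^\top\hat\alpha)$ to obtain a score $\hat g(w)$.

*Step 3.* On the third part, let $\Pi$ project $\mathbb R^m$ onto the column space of the matrix with rows $(Z_i^\top,\hat g(W_i))$. Define
$$T=\inf_{\alpha\in\mathbb R^q}\sigma^{-2}\big|\Pi\{\psi(Y_i-Z_i^\top\alpha)\}_{i=1}^m\big|^2 .$$

Let $c_\gamma$ be the $(1-\gamma)$-quantile, given $\Pi$, of $\sigma^{-2}|\Pi(\tau-B_i)_{i=1}^m|^2$, where the $B_i$ are independent Bernoulli$(\tau)$ variables. We reject when $T>c_\gamma$. This calibration follows Chernozhukov, Hansen and Jansson (2009) and Coudin and Dufour (2009).

### 2.3 Properties under the null

**Proposition 1.** *For every learning rule and sample size, the test has size at most $\gamma$ over $\mathcal H_0$. Moreover, $c_\gamma\le(q+1)/\gamma$.*

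Indeed, given $\Pi$, the signs at the true $\alpha$ are distributed as $(\tau-B_i)_i$, and the infimum only lowers the statistic. The bound on $c_\gamma$ is Markov's inequality.

### 2.4 From an arbitrary test to a score

Consider a general restriction $E\{\chi(W,Y)\mid W\}=0$ with $\chi$ bounded. The quantile case is $\chi=\psi/\sigma$. Fix a reference conditional law $R(\cdot\mid w)$ under which $\chi$ has mean zero and variance one. The violation of the restriction under $P$ is
$$t_P(w)=E_P(\chi\mid W=w).$$
Let $\mathcal M(\kappa,\omega)$ be the class of laws such that, for almost every $w$,
$$P(\cdot\mid w)\ge\kappa R(\cdot\mid w),\qquad E_P(\chi^2\mid w)\le1/\kappa,\qquad \sup_y|t_P(w)\chi(w,y)|\le\omega. \tag{2.2}$$
The law of $W$ is unrestricted. For $\omega<\kappa$, define $P^0$ to have the same law of $W$ and
$$P^0(dy\mid w)=P(dy\mid w)-t_P(w)\chi(w,y)R(dy\mid w).$$
This is a probability law, and it satisfies the restriction. Finally, put
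$$\Lambda(\kappa)=\kappa^{-1}\big(1-\sqrt{1-\kappa^2}\big)^{-2},\qquad\text{so that }\Lambda(1)=1.$$

**Theorem 1.** *Let $0<\kappa<1$ and $\Lambda>\Lambda(\kappa)$. There are $\omega\in(0,\kappa)$, $C$ and $n_0$, depending only on $\kappa$ and $\Lambda$, with the following property. Let $\phi$ be any test based on $n\ge n_0$ observations, let $0<\delta\le1/8$, and let $N\ge\Lambda n$. Then there is one learning rule $\hat g$, based on $N$ observations, such that for every $P\in\mathcal M(\kappa,\omega)$:*

*(i) $E_P\|\hat g\|^2\le Cn/\log(1/\delta)$;*

*(ii) if $E_P\phi\ge1-\delta$ and $E_{P^0}\phi\le\delta$, then $E_P(\langle\hat g,t_P\rangle-1)^2\le C/\log(1/\delta)$.*

Thus a test with errors $\delta$ yields a score whose noncentrality $\sqrt n\langle\hat g,t_P\rangle/\|\hat g\|$ is at least of order $\sqrt{\log(1/\delta)}$. The rule does not use the law of $W$.

The difficulty is that $P^0$ depends on the unknown alternative, so the usual hybrid argument has no null distribution from which to simulate. The proof has three parts. A signed linear map moves the violation into one auxiliary bit per observation, and U-statistic averaging removes the variance that this map creates. Next, the test is smoothed in these bits. Finally, the smoothed test is written as a leave-one-out score statistic, from which $\hat g$ is read off.

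### 2.5 Optimality under the alternative

Let $\mathcal A_n$ be any set of laws that are *centered*, meaning $E_P\{Z\psi(Y)\}=0$. Write $P_a$ for the law of $(W,Y+Z^\top a)$. The alternatives are all $P_a$ with $P\in\mathcal A_n$ and $a\in\mathbb R^q$. We assume the following uniformly over $\mathcal A_n$, for some $f_n>0$, $K_n\to\infty$ and $\omega_n\to0$, with $h_n=\sigma/(f_n\sqrt n)$.

**A1.** The dimension $q$ is fixed, $|Z|\le C_1$, $\lambda_{\min}(EZZ^\top)\ge1/C_1$, and $n\tau\to\infty$.

**A2.** Outside a set of $w$ of probability $o(1/n)$, the conditional density of $Y$ lies between $f_n/C_1$ and $C_1f_n$ on $[-K_nh_n,K_nh_n]$.

**A3.** There are $\kappa\in(0,1]$ and a common kernel $R=R_n$ with $R(Y\le0\mid w)=\tau$ for which the following holds. For $|a|\le K_nh_n$, the law $P_a$ is within total variation distance $o(1/n)$ of a law $\tilde P_a$ that has the same law of $W$ and satisfies
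$$\tilde P_a(\cdot\mid w)\ge(\kappa-\omega_n)R(\cdot\mid w),\qquad |\tilde P_a(Y\le0\mid w)/\tau-1|\le\omega_n .$$

Conditions A1 and A2 serve only to handle the protected covariates. Condition A3 asks for overlap and small effects. At a fixed $\tau$, it holds with some $\kappa>0$ if the conditional densities are bounded away from zero and infinity on a fixed neighborhood of zero and $\sup_w|P(Y\le0\mid w)-\tau|\to0$. The heteroscedasticity is otherwise free. In the models of Section 3, A3 holds with $\kappa=1$.

**Theorem 2.** *Suppose that A1–A3 hold and that some tests based on $n$ observations are consistent against these alternatives. Then for every $\Lambda>\Lambda(\kappa)$ there is a split sign test, based on at most $\Lambda n$ observations, whose power tends to one uniformly at every fixed level. If $\kappa=1$, any $\Lambda>1$ is allowed.*

The overlap condition cannot be dropped.

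**Proposition 2.** *Let $q=0$ and $\tau=1/2$. There are classes of alternatives with $\sup_w|t_P(w)|\to0$ that admit consistent tests based on $n$ observations, while every split sign test based on at most $n^{1.1}$ observations has worst-case power at most $\gamma+o(1)$.*

## 3. Detection boundaries for location alternatives

We keep the null (2.1) and consider the alternatives
$$Y=Z^\top\alpha+X^\top\beta+\varepsilon,\qquad\alpha\in\mathbb R^q,\ \beta\in\mathcal B_n, \tag{3.1}$$
where $\varepsilon$ is independent of $W$ and has $\tau$-th quantile zero. Let $f$ and $F$ be its density and distribution function, and set
$$\ell=-f'/f,\qquad\mathcal I=E\ell(\varepsilon)^2,\qquad f_n=f(0),\qquad e_n=f_n^2/(\sigma^2\mathcal I)\le1 .$$

**B1.** Condition A1 holds, $f$ is a translate of a fixed positive density with $|(\log f)''|\le C_2$, and $ne_n\ge n^{2\nu}$ for some $\nu\in(0,1/4]$.

This covers normal, logistic, Student and Cauchy errors. For logistic errors, $e_n=3\tau(1-\tau)$.

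### 3.1 Arbitrary correlation and signal structure

**Theorem 3.** *Let $\tau$ be fixed. Suppose that B1 holds, that $E(XZ^\top)=0$, and that $E\exp\{\sqrt n(X^\top\beta)^2/C_3\}\le2$ for all $\beta\in\mathcal B_n$. Suppose that some tests based on $n$ observations distinguish the simple hypothesis $Y=\varepsilon$ from $Y=X^\top\beta+\varepsilon$, with both errors tending to zero uniformly over $\mathcal B_n$. Then for every $\Lambda>1$, a split sign test based on at most $\Lambda n$ observations has power tending to one uniformly over (3.1), at every fixed level.*

The orthogonality of $X$ and $Z$ can be arranged by projection. The competing test may know the whole null distribution, whereas the sign test is valid over all of $\mathcal H_0$. For consistent detection in this range, validity under the quantile null therefore costs nothing to first order.

### 3.2 Independent markers and tail quantiles

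**B2.** The vector $Z$ contains an intercept. The $X_j$ are independent of each other and of $Z$, with mean zero, variance one and $|X_j|\le C_3$. Further,
$$\mathcal B_n=\{\beta\in\{0,\pm b\}^d:k\le\|\beta\|_0\le2k\},$$
where $d\to\infty$, $1\le k\le d/2$, $b\ge n^{-C_3}$ and $kb^2\le n^{-2\nu}$.

Put $\mu^2=n\mathcal Ib^2$. In Step 2, use the marginal likelihood scores
$$U_j=(N\mathcal I)^{-1/2}\sum_iX_{ij}\ell(Y_i-Z_i^\top\hat\alpha)$$
to form one of
$$\hat g_{\rm lin}(w)=\sum_jU_jx_j,\qquad \hat g_u(w)=\sum_j{\rm sign}(U_j)\,1\{U_j^2>2u\log d\}\,x_j. \tag{3.2}$$

**Theorem 4.** *Suppose that B1 and B2 hold, and consider tests based on $n$ observations.*

*(i) (Sparse signals.) Let $\liminf e_nk>0$, $e_nd=d^{\lambda+o(1)}$ and $e_nk=d^{\vartheta+o(1)}$, with $0\le\vartheta<\lambda/2$. Let $\mu^2=2r\log d$ for a fixed $r>0$. Consistent tests exist if $r>r^*$ and do not exist if $r<r^*$, where*
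$$r^*=\begin{cases}(\sqrt\lambda-\sqrt\vartheta)^2,&\vartheta\le\lambda/4,\\ \lambda/2-\vartheta,&\vartheta>\lambda/4.\end{cases}$$

*(ii) (Dense signals.) If $e_nk^2/d\to\infty$, consistent tests exist if and only if $e_nk^2\mu^4/d\to\infty$.*

*(iii) (Far tail.) If $e_nk\log d=O(1)$, consistent tests exist if and only if $e_nk\mu^2\to\infty$.*

*In each case, the positive statement is attained by the split sign test with a score in (3.2).*

At a fixed $\tau$ we have $\lambda=1$, and (i) is the Ingster–Donoho–Jin boundary with the full Fisher information. For fixed $k$ it requires $r>1$. In the same model, the power condition A5 of Tang et al. (2022) reads $r>1/e_n$. The gain in sample size is thus exactly the factor quoted in Section 1.

As $e_n\to0$, the gain is one of rate. In (ii) the boundary is $|\beta|^2\asymp\sqrt{d/e_n}/n$, whereas Pitman efficiency suggests $\sqrt d/(e_nn)$. In (iii) the condition is $nf_n^2|\beta|^2/\sigma^2\to\infty$, which carries no multiplicity cost.

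## 4. Discussion

Under A1–A3, the search for a consistent global test reduces to the search for one good score. The choice among maximum-type, sum-type and gene-set statistics becomes a choice of learning rule, and the calibration never changes.

The results concern vanishing error probabilities, and make no claim about exact power at intermediate values. The lower bounds refer to the full null class (2.1). The rule in Theorem 1 is explicit but is not computationally efficient in general. The rules in (3.2) are efficient, but their optimality uses the true error score and a suitable threshold. A wrong choice of either affects only the power.

## Supplementary Materials

Constants $C$ and $c$ may change from line to line. All limits are uniform over the alternatives under consideration.

### S1. Proof of Theorem 1

For a symmetric function $G$ of $n$ observations, let $\mathbb U_NG$ be its average over all $n$-subsets of $N$ observations. Let $G=\sum_SG_S$ be its Hoeffding decomposition. The variance formula of Hoeffding (1948) gives
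$${\rm var}(\mathbb U_NG)=\sum_{S\ne\emptyset}\frac{\binom n{|S|}}{\binom N{|S|}}EG_S^2\le\sum_{S\ne\emptyset}(n/N)^{|S|}EG_S^2. \tag{S.1}$$
The next lemma is a U-statistic version of the familiar fact that second quantization preserves contractions (Janson, 1997).

**Lemma 1.** *Let $\mathcal L$ be given by a bounded signed kernel, with $\mathcal L1=1$. Suppose that $E_{Q'}\mathcal Lu=E_Qu$ and $E_{Q'}(\mathcal Lu)^2\le\lambda E_Qu^2$ for all bounded $u$. If $G$ is bounded and symmetric and $N\ge\lambda n$, then $\tilde G=\mathbb U_N\mathcal L^{\otimes n}G$ satisfies $E_{Q'}(\tilde G-c)^2\le E_Q(G-c)^2$ for every constant $c$.*

*Proof.* The function $\mathcal L^{\otimes n}G_S$ depends only on the coordinates in $S$, and is $Q'$-centered in each of them. These functions are therefore the Hoeffding components of $\mathcal L^{\otimes n}G$. Their second moments are at most $\lambda^{|S|}E_QG_S^2$, since operator norms multiply under tensor products. The means agree, and (S.1) compares the variances. ∎

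**Step 1: an auxiliary experiment.** Choose $\kappa_0<\kappa$ and $\eta\in(0,1/2)$ with $\Lambda(\kappa_0)(1+\eta)^5\bar s^2<\Lambda$, where $\bar s=1/(1-\eta)$. Write $t=t_P$. Since $\chi$ has unit variance under $R$, (2.2) gives $|t|\le\omega$. For $0\le s\le2$, define a law for $O=(W,Y,\zeta)$, with $\zeta=\pm1$, by
$$V_s(dy,\zeta\mid w)=\tfrac12\{P^0(dy\mid w)+s\,t(w)\,\zeta\,R(dy\mid w)\}.$$
Under every $V_s$, the pair $(W,Y)$ has law $P^0$. We have $|P-P^0|\le\omega R$. Hence, for small $\omega$,
$$P^0(\cdot\mid w)\ge\kappa_0R(\cdot\mid w),\qquad E_{P^0}(\chi^2\mid w)\le1/\kappa_0,$$
and $dP/dP^0$ and $dV_s/dV_0$ lie in $[(1+\eta)^{-1},1+\eta]$.

Fix $w$. Write $Ru$ for an integral under $R(\cdot\mid w)$, and $|\cdot|_0$ for the norm of $L^2\{P^0(\cdot\mid w)\}$. Put $\varrho=(1-\kappa_0^2)^{1/2}$ and $u^\circ=u-R(u\chi)\chi$. Since $R(u^\circ\chi)=0$, the Cauchy–Schwarz inequality for the positive measure $P^0-\kappa_0R$ gives
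$$|P^0(u^\circ\chi)|\le|u^\circ|_0(|\chi|_0^2-\kappa_0)^{1/2}\le\varrho|u^\circ|_0|\chi|_0 .$$
Therefore, for every real $c$,
$$(1-\varrho)(|u^\circ|_0^2+c^2|\chi|_0^2)\le|u^\circ+c\chi|_0^2\le(1+\varrho)(|u^\circ|_0^2+c^2|\chi|_0^2),\qquad|u^\circ|_0\le|u|_0/\kappa_0. \tag{S.2}$$

For $u=u(w,y)$ and $v=v_0(w,y)+\zeta v_1(w,y)$, define
$$\mathcal L_1u=u^\circ+\zeta R(u\chi),\qquad\mathcal L_2v=v_0^\circ+\bar s(Rv_1)\chi .$$
These operators fix constants and do not depend on $P$. Direct integration gives
$$E_{V_1}\mathcal L_1u=E_Pu,\qquad E_{V_0}\mathcal L_1u=E_{P^0}u,\qquad E_P\mathcal L_2v=E_{V_{\bar s}}v .$$
Now use (S.2), together with $\kappa_0\le|\chi|_0^2\le1/\kappa_0$ and $(Rv_1)^2\le|v_1|_0^2/\kappa_0$. We obtain
$$E_{V_0}(\mathcal L_1u)^2\le\frac{E_{P^0}u^2}{\kappa_0(1-\varrho)},\qquad E_{P^0}(\mathcal L_2v)^2\le\frac{\bar s^2(1+\varrho)}{\kappa_0^2}E_{V_0}v^2=\frac{\bar s^2E_{V_0}v^2}{1-\varrho}.$$
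By the density bounds, Lemma 1 applies to the three identities above, with
$$\lambda_1=\frac{(1+\eta)^2}{\kappa_0(1-\varrho)}\ \text{ for }\mathcal L_1,\qquad\lambda_2=\frac{(1+\eta)^2\bar s^2}{1-\varrho}\ \text{ for }\mathcal L_2 .$$
Set $n_1=\lceil\lambda_1n\rceil$ and $n_2=\lceil(1+\eta)n_1\rceil$. Then $N\ge\lambda_2n_2$ for large $n$.

**Step 2: moving the test.** We may take $\phi$ symmetric. Put $\delta_1=4\delta$ and $L=\log(1/\delta_1)\ge\frac13\log(1/\delta)$. Let $\phi_1=1$ if $\mathbb U_{n_1}\mathcal L_1^{\otimes n}\phi>1/2$, and let $\phi_1=\delta_1$ otherwise. Under the hypothesis of (ii), Lemma 1 and Markov's inequality give
$$E_{V_1}\phi_1\ge1-\delta_1,\qquad E_{V_0}\phi_1\le2\delta_1 .$$

**Step 3: smoothing.** Let $\mathcal N_s$ average over the noise that independently keeps each bit with probability $s$ and otherwise redraws it uniformly. Define
$$p=\mathcal N_{1-\eta}\phi_1\in[\delta_1,1],\qquad H=1-\{\log(1/p)/L\}^{1/2}\in[0,1].$$
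This noise turns $V_{\bar s}$ into $V_1$ and preserves $V_0$. By convexity, $(1-H)^2\le(1-p)/(1-\delta_1)$. Also $H\le\log(p/\delta_1)/L$. Under the hypothesis of (ii), these bounds and Jensen's inequality give
$$E_{V_{\bar s}}(1-H)^2\le2\delta_1,\qquad E_{V_0}H\le(\log2)/L. \tag{S.3}$$

Let $\partial_iH=(H|_{\zeta_i=1}-H|_{\zeta_i=-1})/2$. We claim that, at every sample point,
$$\sum_i(\partial_iH)^2\le2/(\eta^4L). \tag{S.4}$$
We adapt the entropy argument of Impagliazzo, Moore and Russell (2014). Fix the sample, let $Q$ be the product law of the noisy bits, and let $dQ^*=\phi_1\,dQ/p$. Then ${\rm KL}(Q^*\|Q)\le\log(1/p)$. Let $d_i$ be the total variation distance between the $i$-th marginals. Superadditivity of relative entropy and Pinsker's inequality give $\sum_id_i^2\le\frac12\log(1/p)$.

Let $p_i$ be the value of $p$ after flipping $\zeta_i$. Then $p_i/p$ is the $Q^*$-mean of a likelihood ratio that depends only on bit $i$, has $Q$-mean one, and lies in $[\eta/2,2/\eta]$. Hence $|\log(p_i/p)|\le4d_i/\eta^2$, and
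$$\sum_i\log^2(p_i/p)\le8\eta^{-4}\log(1/p).$$
Now (S.4) follows from $|\sqrt x-\sqrt y|\le|x-y|/\sqrt x$. If $p=1$, all the differences vanish.

**Step 4: extracting a score.** Let $H_0=\mathcal N_0H$ and $A_i=\int_0^1\mathcal N_s\partial_iH\,ds$. Checking each monomial in the bits shows that
$$H-H_0=\sum_i\zeta_iA_i .$$
By Jensen's inequality and (S.4), $\sum_iA_i^2\le2/(\eta^4L)$. By symmetry, $A_i=A(W_i,Y_i;O_{-i})$ for a single function $A$. Define
$$g(w)=\bar s\sum_i\int A(w,y;O_{-i})R(dy\mid w).$$

Work under $V_{\bar s}$, and let $E_i$ integrate out $O_i$. Since $R\le P^0/\kappa_0$,
$$E\|g\|^2\le\bar s^2n_1\kappa_0^{-1}\sum_iEA_i^2\le Cn/L. \tag{S.5}$$
The definition of $V_{\bar s}$ gives $\sum_iE_i(\zeta_iA_i)=\langle g,t\rangle$. Hence
$$\langle g,t\rangle-1=(H-1)-H_0-D,\qquad D=\sum_i\{\zeta_iA_i-E_i(\zeta_iA_i)\}.$$
The Hoeffding components of $D$ are $D_S=\sum_{i\in S}(\zeta_iA_i)_S$. Thus $\sum_{S\neq\emptyset}ED_S^2/|S|\le\sum_iEA_i^2$. Using (S.1) and $j(1+\eta)^{-j}\le1/\eta$, we get
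$$E(\mathbb U_{n_2}D)^2\le2/(\eta^5L).$$

The variable $H_0$ does not involve the bits, so $EH_0^2\le E_{V_0}H$. Let $\bar g=\mathbb U_{n_2}g$. By Jensen's inequality, $\bar g$ satisfies (S.5). Under the hypothesis of (ii), (S.3) then gives $E(\langle\bar g,t\rangle-1)^2\le C/L$.

**Step 5: returning to the data.** Define $\hat g(w)=\mathbb U_N\mathcal L_2^{\otimes n_2}\bar g(w)$. No part of the construction depends on $P$. Applying Lemma 1 for each $w$ and integrating gives (i). All functions are bounded, so the transformation commutes with $\langle\cdot,t\rangle$. Applying Lemma 1 to $\langle\bar g,t\rangle$ with $c=1$ gives (ii). ∎

### S2. Proof of Theorem 2

**Lemma 2.** *Assume A1–A3, let $m\asymp N\asymp n$, and take $\chi=\psi/\sigma$. Suppose that for every fixed $K$, uniformly over $|a|\le Kh_n$, training on $P_a$ gives $\sqrt n\langle\hat g,t_{\tilde P_a}\rangle/\|\hat g\|\to\infty$ in probability. Then $T\to\infty$ in probability under the alternatives.*

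*Proof.* After shifting $Y$, we may assume that the true law is centered. On a part of size $m$, let
$$S(\alpha)=(\sigma\sqrt m)^{-1}\sum_iZ_i\psi(Y_i-Z_i^\top\alpha).$$
Centering and A3 give $S(0)=O_p(1)$. For a unit vector $v$ and $s>0$,
$$v^\top\{S(0)-S(sv)\}=(\sigma\sqrt m)^{-1}\sum_iv^\top Z_i\,[1\{Y_i\le sv^\top Z_i\}-1\{Y_i\le0\}],$$
and every summand is nonnegative.

By A1, there is $c>0$ with $P(|v^\top Z|\ge2c)\ge c$ for all $v$. Take a finite $c/C_1$-net of the sphere, and let $v_0$ be the net point nearest to $v$. If $s\ge Kh_n$, a summand is at least $c$ whenever
$$|v_0^\top Z_i|\ge2c\quad\text{and}\quad0<{\rm sign}(v_0^\top Z_i)Y_i<cKh_n .$$
By A2, the number of such $i$ is binomial with mean at least of order $K\sigma\sqrt m$, which tends to infinity. So there is $c'>0$, not depending on $K$, such that with probability tending to one
$$\inf_{|\alpha|\ge Kh_n}\{-\alpha^\top S(\alpha)/|\alpha|\}\ge c'K-|S(0)|. \tag{S.6}$$

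Since $-S$ is proportional to a subgradient of the check loss, (S.6) on the first part gives $\hat\alpha=O_p(h_n)$. On the third part, the objective defining $T$ is at least $|S(\alpha)|^2/C_1^2$. By (S.6), its infimum over $|\alpha|\ge Kh_n$ exceeds any given bound with probability close to one, once $K$ is large.

It remains to treat $|\alpha|\le Kh_n$ for fixed $K$. Condition on the first two parts, with $|\hat\alpha|\le Kh_n$, and normalize so that $\|\hat g\|=1$. By A3 we may compute under $\tilde P_{-\hat\alpha}$, which gives
$$\sigma^{-1}\sum_i\hat g(W_i)\psi(Y_i-Z_i^\top\hat\alpha)=m\langle\hat g,t_{\tilde P_{-\hat\alpha}}\rangle+O_p(\sqrt m).$$
Replacing $\hat\alpha$ by any $\alpha$ in the ball changes the left side by at most
$$\sigma^{-1}\sum_i|\hat g(W_i)|1\{|Y_i|\le C_1Kh_n\}.$$
By A2 this is $O_p(mf_nh_n/\sigma)=O_p(\sqrt m)$. Also $\sum_i\hat g(W_i)^2=O_p(m)$. Projecting on the column $\{\hat g(W_i)\}_i$ shows that the objective tends to infinity uniformly over the ball. ∎

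To prove Theorem 2, choose $\kappa'<\kappa$ and $\Lambda'$ with $\Lambda(\kappa')<\Lambda'<\Lambda$. Take $N=\lceil\Lambda'n\rceil$ and divide the remaining observations equally. For any fixed $\omega>0$, A3 gives $\tilde P_a\in\mathcal M(\kappa',\omega)$ for large $n$. The given tests have errors at most some $\delta_n\to0$ under all $\tilde P_a$ and all $(\tilde P_a)^0\in\mathcal H_0$. Theorem 1 yields $\langle\hat g,t_{\tilde P_a}\rangle=1+o_p(1)$ and $\|\hat g\|=o_p(\sqrt n)$. By the total variation bound, these also hold under $P_a$. Lemma 2 and Proposition 1 finish the proof. ∎

### S3. Proof of Proposition 2

Let $W$ be uniform on $J=\lceil n^{3/2}\rceil$ cells, and put $\eta=n^{-1/5}$ and $B=2\psi(Y)\in\{\pm1\}$. Identify $|Y|$ with a point of $[0,1]^2$ through a Borel bijection.

An alternative is indexed by $\theta\in\{\pm1\}^J$ and $v\in[0,1]^J$. In cell $w$, the sign $B$ has mean $\eta\theta_w$ and is independent of $|Y|$. One coordinate of $|Y|$ equals $v_w$ and the other is uniform. The fixed coordinate is the first if $\theta_w=1$, and the second otherwise.

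*A consistent test.* Let $c(y,y')$ be the indicator that the first coordinates agree, minus the indicator that the second coordinates agree. If $c$ is nonzero on all three pairs from three points, then two pairs agree in the same coordinate, so the three values of $c$ are equal. For independent draws from a cell under any null law, $EB=0$. Hence
$$E\{Bc(Y,Y')\}=E[B\{c(Y,Y')-c(Y',Y'')\}]\le6P\{c(Y,Y')=0\}.$$
So the bounded variable $Bc(Y,Y')-6\cdot1\{c(Y,Y')=0\}$ has mean at most zero under every null, and mean $\eta$ under every alternative.

Sum this variable over the $M$ cells observed at least twice, using the first two observations in each. Reject if the sum exceeds $\sqrt M\log n$. Under the alternatives, $M\asymp n^{1/2}$ in probability, so $\eta\sqrt M\gg\log n$. Hoeffding's inequality, given the covariates, proves consistency.

*Failure of splitting.* Give $(\theta,v)$ the uniform prior, and let each part have at most $N=n^{1.1}$ observations. Let $\bar t(w)$ be the posterior mean of $\eta\theta_w$ after training. Then $|\bar t(w)|$ is $0$, $\eta^2$ or $\eta$, according as cell $w$ was seen zero times, once, or more often. Thus
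$$NE\|\bar t\|^2\le\eta^4N^2/J+\eta^2N^3/J^2\to0 .$$

Since $N^5/J^4\to0$, with probability tending to one no cell occurs five times in the test part. Given the training data and the test covariates, signs in different cells are independent. In cell $w$, their $\chi^2$-divergence from fair signs is at most $C\{\bar t(w)^2+\eta^41(w\text{ is repeated})\}$. The sum over occupied cells has mean at most $C(NE\|\bar t\|^2+\eta^4N^2/J)\to0$. The test signs are therefore fair up to a total variation error of $o_p(1)$, and the average power is at most $\gamma+o(1)$. ∎

### S4. Proof of Theorem 3

Call a quantity *negligible* if it is $O(n^{-j})$ for every $j$. Let $R$ be the law of $\varepsilon$, and let $P_*$ be the law of $(W,\varepsilon)$.

**Lemma 3.** *Assume B1.*

*(a) The variable $\ell(\varepsilon)$ is sub-Gaussian, and $f$ and $f'$ are bounded. For fixed $c>0$ and $|u|\le n^{-c}$, we have $f(u)=f_n\{1+o(1)\}$ and $|f'(u)|\le f_n\log n$ for large $n$.*

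*(b) Let $P$ be the law of $(W,\varepsilon+\Delta(W))$, where $E\exp(\Delta^2/\rho^2)\le2$ and $n^{-1}\le\rho\le n^{-c}$. Let $\xi$ be obtained from*
$$(dP/dP_*-1)\,1\{|\Delta(w)|\le\rho\log n,\ |\ell(y)|\le\log n\}$$
*by subtracting its conditional mean given $w$ under $P_*$. Then $\tilde P=(1+\xi)P_*$ is at negligible total variation distance from $P$, and*
$$\sup|\xi|=O(\rho\log^2n),\qquad\|\xi-\Delta\ell\|_{L^2(P_*)}=O(\rho^2).$$

*Proof.* Taylor's theorem gives
$$|\log f(y-u)-\log f(y)-u\ell(y)|\le C_2u^2/2. \tag{S.7}$$
Integrate the resulting lower bound on $f(y-u)$ over $y$, and separately over $u$. This gives
$$E\exp\{u\ell(\varepsilon)\}\le\exp(C_2u^2/2),\qquad f(y)\exp\{\ell(y)^2/(2C_2)\}\le C .$$
Since $f_n\ge1/n$ for large $n$, we have $\ell(0)^2=O(\log n)$. Part (a) follows.

In (b), the truncation event has negligible complement under both $P$ and $P_*$. On this event, (S.7) gives $|dP/dP_*-1-\Delta\ell|\le C\Delta^2(1+\ell^2)$. Conditional centering fixes $dP/dP_*-1$ and $\Delta\ell$. It at most doubles the $L^1$ and supremum norms, and it contracts $L^2$. The three claims follow. ∎

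Consequently, centered laws of the form in (b) satisfy A2 and A3 with $\kappa=1$ and $K_n=\log n$. For $\chi=\psi/\sigma$, the norm $\|t_{\tilde P}-t_P\|$ is negligible. In Lemma 2 we may therefore use
$$t_P(w)=\{\tau-F(-\Delta(w))\}/\sigma. \tag{S.8}$$

*Proof of Theorem 3.* Let $\chi_n$ be $\ell$ clipped at $\pm\log n$ and then standardized under $R$. The $L^2(R)$ norm of $\sqrt{\mathcal I}\chi_n-\ell$ is negligible. Apply Lemma 3 with $\Delta=X^\top\beta$ and $\rho\asymp n^{-1/4}$. For the moment function $\chi_n$, the law $\tilde P$ belongs to $\mathcal M(\kappa,\omega)$ for any fixed $\kappa<1$ and $\omega>0$, once $n$ is large.

The function $t_{\tilde P}\chi_n$ is the projection of $\xi$ on $\chi_n$ given $w$, and $d\tilde P^0/dP_*-1$ is the residual. Lemma 3 thus gives
$$\|t_{\tilde P}-\sqrt{\mathcal I}\,x^\top\beta\|=O(n^{-1/2}),\qquad E_{P_*}(d\tilde P^0/dP_*-1)^2=O(1/n).$$
By the second bound and the Cauchy–Schwarz inequality, the given tests have vanishing rejection probability under $\tilde P^0$. Take $1<\Lambda'<\Lambda$ and $\kappa$ close to one. Theorem 1 gives a rule based on $\lceil\Lambda'n\rceil$ observations such that, under $Y=X^\top\beta+\varepsilon$,
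$$\langle\hat g,\sqrt{\mathcal I}\,x^\top\beta\rangle=1+o_p(1),\qquad\|\hat g\|=o_p(\sqrt n). \tag{S.9}$$

Next, since $E(XZ^\top)=0$,
$$E\{Z\psi(X^\top\beta+\varepsilon-Z^\top a)\}=-f_nE(ZZ^\top)a+O(|a|^2+n^{-1/2}).$$
This continuous field points inward on a sphere of radius $Cn^{-1/2}$, so it has a zero inside. The training laws in Lemma 2 therefore have $\Delta=X^\top\beta+Z^\top a'$ with $|a'|=O(n^{-1/2})$.

By (S.7), such a shift has $\chi^2$-divergence $O(1/n)$ per observation, so (S.9) persists. By (S.8), the quantile violation is $\sqrt{e_n\mathcal I}\,x^\top\beta$, up to an error of norm $O(n^{-1/2})$. Its inner product with $\hat g$ is $\sqrt{e_n}+o_p(1)$, and $e_n$ is a positive constant. Lemma 2 applies. ∎

### S5. Proof of Theorem 4

For $\|\beta\|_0\le2k$, let $\alpha_\beta$ be the $\tau$-th quantile of $X^\top\beta+\varepsilon$. Hoeffding's inequality and Lemma 3(a) give $|\alpha_\beta|\le n^{-\nu}\log^2n$ for large $n$. The law with $\Delta=X^\top\beta-\alpha_\beta$ is centered. Lemma 3 applies to it, and to its shifts by $|a|\le h_n\log n$, with $\rho=n^{-\nu/2}$. Denote its truncation by $\tilde P_\beta$ and its violation (S.8) by $t_\beta$.

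**Lower bounds.** Suppose that consistent tests exist, fix $\Lambda>1$, and let $N=\lceil\Lambda n\rceil$. Draw the $\beta_j$ independently, equal to $\pm b$ with probability $\pi/2$ each and to zero otherwise, where $\pi=k/d\le1/2$. Then $\|\beta\|_0$ has median $k$ and variance at most $k$, so $P(\beta\in\mathcal B_n)\ge1/4$.

Let $\mathcal D$ be a sample of size $N$ from $\tilde P_\beta$, or from $P_*$ if $\|\beta\|_0>2k$. Put
$$\bar t=E[t_\beta1\{\beta\in\mathcal B_n\}\mid\mathcal D].$$
Theorem 1 gives $E\|\hat g\|^2=o(n)$ and $E\langle\hat g,\bar t\rangle\ge1/4-o(1)$. Hence
$$nE\|\bar t\|^2\to\infty. \tag{S.10}$$

Let $\nabla_j$ subtract from a function its average over $x_j$. Since $\bar t$ has mean zero, the inequality of Efron and Stein (1981) gives $\|\bar t\|^2\le\sum_j\|\nabla_j\bar t\|^2$. By Jensen's inequality, we may bound the $j$-th term by conditioning on $\beta_{-j}$ as well as on $\mathcal D$.

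Let $\beta^0,\beta^+,\beta^-$ be the three completions of $\beta_{-j}$, and let $p_\pm$ be the posterior probabilities of $\beta^\pm$. We have $\nabla_jt_{\beta^0}=0$, and $\beta^+$ and $\beta^-$ are both in or both out of $\mathcal B_n$. So only the case $\beta^\pm\in\mathcal B_n$ contributes.

Put $v=\alpha_{\beta^0}-x^\top\beta^0$ and $D_\pm=\pm bx_j-(\alpha_{\beta^\pm}-\alpha_{\beta^0})$. Since $X_j$ is bounded, $|D_\pm|\le Cb$. By Lemma 3(a),
$$\|t_{\beta^\pm}-t_{\beta^0}-f(v)D_\pm/\sigma\|\le Cb^2f_n(\log n)/\sigma,\qquad Ef(v)\sim\|f(v)\|\sim f_n .$$
Taking means shows that $\alpha_{\beta^\pm}-\alpha_{\beta^0}=O(b^2\log n)=o(b)$. Applying $\nabla_j$ shows that the leading term of $\nabla_jt_{\beta^\pm}$ is $\pm bx_jf(v)/\sigma$. Therefore
$$nE\|\bar t\|^2\le Cde_n\mu^2\max_{j,\beta_{-j}}\big\{E(p_+-p_-)^2+b^2(\log n)^2E(p_++p_-)^2\big\}, \tag{S.11}$$
where the expectations on the right are conditional on $\beta_{-j}$.

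Write $d\tilde P_{\beta^\pm}/d\tilde P_{\beta^0}=1+z_\pm$, so that $\sup|z_\pm|\to0$. On the intersection of the truncation events, (S.7) shows that the untruncated ratio is $1+D_\pm\{\ell(y)+o(1)\}$. The complement is negligible, $b\ge n^{-C_3}$, and centering contracts $L^2$. Hence $E_0z_\pm^2\le\mathcal Ib^2\{1+o(1)\}$, where $E_0$ refers to $\beta^0$. For any $\Lambda'>\Lambda$ and $s\in[0,1]$, a Taylor expansion shows that the likelihood ratios $L_\pm$ of the sample satisfy, for large $n$,
$$E_0L_\pm^{1+s}\le\exp\{s(1+s)\Lambda'\mu^2/2\}.$$

Now $p_\pm\le\min(1,\pi L_\pm)\le(\pi L_\pm)^s$, and $Ep_\pm^2=(\pi/2)E_0(L_\pm p_\pm)$. So (S.11) gives
$$nE\|\bar t\|^2\le Ce_nk\mu^2(k/d)^s\exp\{s(1+s)\Lambda'\mu^2/2\}. \tag{S.12}$$
Taking $s=0$ and using (S.10) proves necessity in (iii).

In (i), the right side of (S.12) equals $d^{(1+s)(\vartheta+s\Lambda'r)-s\lambda+o(1)}$. If $r<r^*$, choose $\Lambda$ and $\Lambda'$ with $\Lambda'r<r^*$. The exponent is then negative for the following choices:

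- $s=1$, if $\vartheta>\lambda/4$;
- $s=\sqrt\vartheta/(\sqrt\lambda-\sqrt\vartheta)$, if $0<\vartheta\le\lambda/4$;
- a small $s>0$, if $\vartheta=0$.

This contradicts (S.10).

In (ii), suppose that $e_nk^2\mu^4/d$ is bounded along a subsequence. Then $\mu\to0$ along it, and
$$E(p_+-p_-)^2\le\tfrac12\pi^2E_0(L_+-L_-)^2\le C\pi^2\mu^2,\qquad E(p_++p_-)^2\le C\pi^2 .$$
Since $b^2\log^2n=o(\mu^2)$, the right side of (S.11) is at most $Ce_nk^2\mu^4/d$. This again contradicts (S.10).

**Upper bounds.** Take $m=\lfloor\eta n\rfloor$ and $N=n-2m$, with $\eta$ small. We verify the hypothesis of Lemma 2. The training responses are $\varepsilon+\Delta$, where $\Delta=X^\top\beta-\alpha_\beta+Z^\top a$. Let $t$ be given by (S.8).

Write $\Delta=\Delta_j+\beta_jX_j$, with $\Delta_j$ independent of $X_j$. For a differentiable function $G$ with bounded derivative,
$$E\{X_jG(\Delta)\}=\beta_j\int_0^1E\{X_j^2G'(\Delta_j+s\beta_jX_j)\}\,ds .$$
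The function $v\mapsto E\ell'(\varepsilon+v)$ is bounded and continuous, and equals $\mathcal I$ at zero. With Lemma 3(a), this gives, uniformly in $j$,
$$\langle x_j,t\rangle=\sqrt{e_n\mathcal I}\,\beta_j\{1+o(1)\},\qquad EU_j=\sqrt{N\mathcal I}\,\beta_j\{1+o(1)\}. \tag{S.13}$$

*Case (ii).* We have $E\|\hat g_{\rm lin}\|^2\le C(d+k\mu^2)$. By (S.13), $\sqrt n\langle\hat g_{\rm lin},t\rangle$ has mean of order $e_n^{1/2}k\mu^2$. Fourth-moment bounds for $\ell(\varepsilon+\Delta)$ and for linear forms in $X$ show that its variance is at most $Ce_nk\mu^2$.

The assumptions imply $(e_nk\mu^2)^2\gg e_nd\to\infty$. So the mean dominates the standard deviation, and the squared noncentrality is at least of order
$$e_nk^2\mu^4/(d+k\mu^2)\to\infty$$
in probability.

*Cases (i) and (iii).* Here $\log d=O(\mu^2)=O(n^{1-2\nu})$. Let $U_j^0=(N\mathcal I)^{-1/2}\sum_iX_{ij}\ell(\varepsilon_i)$. The difference $U_j-U_j^0$ is a normalized sum of independent terms bounded by $C|\Delta(W_i)|$. It is therefore sub-Gaussian about its mean, with parameter $o(1)$. Hence
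$$\max_j|U_j-U_j^0-EU_j|=o_p(\sqrt{\log d}). \tag{S.14}$$

We use Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2) in the following form. Let $S$ be a sum of independent centered variables, each bounded by $c_n$, with ${\rm var}(S)=1$. If $x\to\infty$ and $xc_n\to0$, then $\log P(S>x)\sim-x^2/2$.

Given the errors, the $U_j^0$ are independent. With probability tending to one, their variances are $1+o(1)$ and their summands are $O(n^{-1/2}\log n)$. Thus, for fixed $x>0$,
$$P(\pm U_j^0>\sqrt{2x\log d}\mid\varepsilon_1,\dots,\varepsilon_N)=d^{-x+o(1)}. \tag{S.15}$$

In (iii), $\mu^2/\log d\to\infty$. By (S.13)–(S.15), the rule $\hat g_2$ recovers the signed support with probability tending to one. Its squared noncentrality is then of order $e_nk\mu^2\to\infty$.

In (i), choose $\eta$ with $r'=(1-2\eta)r>r^*$. Let $M$ count the active markers that $\hat g_u$ selects with the correct sign. By (S.14), (S.15) and Markov's inequality, the rule selects at most $d^{1-u+o(1)}$ other markers, of which at most $kd^{-u+o(1)}$ are active. Whenever the last number is $o_p(M)$, the squared noncentrality is at least a constant times
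$$e_n\mu^2M^2/\{M+d^{1-u+o(1)}\}. \tag{S.16}$$

If $\vartheta=0$, take $u\in(\lambda,r')$. Then $M/\|\beta\|_0\to1$ in probability, and $d^{1-u+o(1)}=o(k)$. So (S.16) is of order $e_nk\mu^2\to\infty$.

If $\vartheta>0$, take $u=\min(4r^*,\lambda)$ and put $z=(\sqrt u-\sqrt{r'})_+^2<u$. At $r'=r^*$ we would have $z>0$ and $2(\vartheta-z)=\lambda-u$. Since $r'>r^*$,
$$2(\vartheta-z)>\lambda-u\ge0 .$$
In particular, $kd^{-z}$ grows as a positive power of $d$. Conditional independence, (S.14), (S.15) and Chebyshev's inequality give $M\ge kd^{-z-o(1)}$ with probability tending to one. Therefore
$$e_nM\ge d^{\vartheta-z-o(1)}\to\infty,\qquad e_nM^2/d^{1-u+o(1)}\ge d^{2(\vartheta-z)-(\lambda-u)-o(1)}\to\infty ,$$
and (S.16) diverges.

In every case Lemma 2 gives $T\to\infty$. Letting $\gamma\to0$ slowly in Proposition 1 gives a consistent test. ∎
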